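# How steep can the score be? Sharp thresholds for the log-concave one step estimator of a two-sample shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha, Das and Laha (2023) estimate the shift between two samples by a one step estimator built on the smoothed log-concave maximum likelihood estimator. They show that a truncated version is efficient at each log-concave error density with a Lipschitz score. We determine exactly how large the Lipschitz constant may be. Let $m\le n$ be the sample sizes, let $N=m+n$, and let $K$ bound this constant for the standardized errors. As $m\to\infty$, their estimator with truncation level $\eta\to0$ ($\eta=0$ allowed) is efficient uniformly over the class if and only if $K=o(\min\{N^{2/5},m^{2/3},\eta^{-1}\})$. When $\eta=0$ and $K$ is of larger order than this threshold, the worst-case coverage of their confidence interval tends to zero. In contrast, a uniformly efficient estimator exists if and only if $K=o(m)$.

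## 1. Introduction

In the two-sample location shift model one observes

$$X_i=\mu+Z_i\quad(1\le i\le m),\qquad Y_j=\mu+\Delta+Z_{m+j}\quad(1\le j\le n),\tag{1.1}$$

where the $N=m+n$ errors are independent with an unknown centered density $g$. Stein (1956) observed that ignorance of $g$ does not change the information bound for $\Delta$. Estimators attaining the bound were constructed by van Eeden (1970), Beran (1974) and Park (1990), all with tuning parameters.

Saha, Das and Laha (2023), henceforth SDL, remove the tuning by assuming that $g$ is log-concave. They start from the difference of the sample means and take one Newton step. The score and the Fisher information come from the smoothed log-concave maximum likelihood estimator (MLE) of Dümbgen and Rufibach (2009) and Chen and Samworth (2013). Theorem 4.1 of SDL gives efficiency at a fixed $g$ with Lipschitz score, provided a fraction $\eta\gtrsim N^{-1/10}$ of each tail is discarded. For practical use they recommend $\eta=0$. Laha (2021) treats the symmetric one-sample model in a similar way.

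These limit theorems do not say how large the samples must be for a given error density. Without restrictions on $g$, adaptation is not uniform (Klaassen, 1979). The restriction suggested by SDL's assumption is a bound $K$ on the Lipschitz constant of the standardized score. We therefore ask: *how fast can $K$ grow before their theorem fails, and can another estimator go further?*

### 1.1. Main contribution

We answer both questions with necessary and sufficient conditions, without logarithmic gaps and for any ratio of the sample sizes. When $m=n$, the answers are as follows.

| Estimator | Uniformly efficient exactly when |
|---|---|
| SDL with $\eta\asymp N^{-1/10}$, the least truncation their theorem allows | $N/K^{10}\to\infty$ |
| SDL without truncation | $N/K^{5/2}\to\infty$ |
| Best possible | $N/K\to\infty$ |

No vanishing truncation level improves on the second row. The exponent $5/2$ is caused by the automatic bandwidth. We construct densities with a flat part and a steep edge. The flat part carries no information about the shift, but it inflates the bandwidth to order $N^{-1/4}$. The edge is then oversmoothed, and the Newton step has the wrong length.

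Section 2 sets up the problem. Section 3 describes the estimator and the densities used for the lower bounds, and Section 4 states the results. The proofs are in the Appendix.

## 2. Mathematical formulation

By symmetry we take $m\le n$, and all limits are as $m\to\infty$. Write $\psi=\log g$, $s=\psi'$ and $I=\int s^2g$.

For $K\ge1$, let $\mathcal L(K)$ consist of the centered, positive, log-concave densities on $\mathbb R$ whose score $s$ is Lipschitz with constant $K/\mathrm{Var}(g)$. The union of these classes is the class in Theorem 4.1 of SDL. Indeed, finite information makes $g$ continuous, and a Lipschitz score then prevents $g$ from vanishing at a finite point.

*Examples:* Gaussian densities lie in $\mathcal L(1)$ and logistic densities in $\mathcal L(\pi^2/6)$. A uniform error on $[-1,1]$ blurred by $\mathcal N(0,h^2)$ noise requires $K\asymp h^{-2}$ as $h\to0$.

Put $\tau=(mnI/N)^{-1/2}$, and let $K$ depend on $(m,n)$. We call an estimator $\widehat\Delta$ *uniformly efficient over $\mathcal L(K)$* if

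$$\sup_{g\in\mathcal L(K)}\ \sup_{\mu,\Delta,x}\ \bigl|\Pr\{(\widehat\Delta-\Delta)/\tau\le x\}-\Phi(x)\bigr|\to0 .$$

### 2.1. Notation

The law and distribution function of $g$ are $P$ and $G$. We write $Pw=\int wg$ and $\|w\|^2=Pw^2$. The $\mathcal N(0,\lambda^2)$ density is $\varphi_\lambda$, and $\varphi=\varphi_1$. The density $g_\lambda=g*\varphi_\lambda$ has score $s_\lambda$, law $P_\lambda$ and $L_2$ norm $\|\cdot\|_\lambda$. The Hellinger distance is given by $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

Constants $c,C>0$ may change between lines. "Whp" means with probability tending to one. The symbol $\widetilde O_p(r)$ means $O_p(rN^\epsilon)$ for every $\epsilon>0$.

## 3. Method

### 3.1. The one step estimator

Let $R_1,\dots,R_N$ be the residuals $X_i-\bar X$ followed by $Y_j-\bar Y$, and let $\hat g$ be their log-concave MLE. Define

$$\lambda^2=\frac1{N-1}\sum_{i}R_i^2-\mathrm{Var}(\hat g),\qquad f=\hat g*\varphi_\lambda,\qquad \hat s=f'/f .$$

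Let $A$ be the interval between the $\eta$ and $1-\eta$ quantiles of $f$, with $A=\mathbb R$ if $\eta=0$. The estimators of SDL are

$$\hat I=\int_A\hat s^2f,\qquad \widehat\Delta_\eta=\bar Y-\bar X+\frac1{\hat I}\Bigl\{\frac1m\sum_{i\le m}(\hat s1_A)(R_i)-\frac1n\sum_{i>m}(\hat s1_A)(R_i)\Bigr\}.$$

Their Wald interval of level $1-\alpha$ is $\widehat\Delta_\eta\pm z_{\alpha/2}(mn\hat I/N)^{-1/2}$.

### 3.2. Two families of error densities

Fix a smooth concave $V$ with $V=0$ on $[0,\infty)$ and $V'=1$ on $(-\infty,-1]$. Put $q=e^V$. For small $h>0$, consider

$$g(x)\propto q(x/h)\exp\{-(x-1)_+^2/2\},\tag{3.1}$$

$$g(x)\propto q\bigl((x-x_h)/h\bigr)\varphi(x),\qquad\text{where } x_h<0,\quad \varphi(x_h)=\theta h,\tag{3.2}$$

with $\theta>0$ fixed. The first density is flat on $[0,1]$ and has an edge of width $h$. The second is nearly Gaussian, but a fixed share of its information lies in a tail of mass $O(h^2)$.

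In both families the variance has a positive limit as $h\to0$, and the score is $O(h^{-2})$-Lipschitz. So there is a constant $C_0$ such that, for $h=C_0K^{-1/2}$ and large $K$, both densities belong to $\mathcal L(K)$ after centering.

## 4. Asymptotic properties

**Theorem 4.1.** *Let $m\le n$, $m\to\infty$, $K\ge1$ and $0\le\eta\to0$. With $1/0=\infty$, put*

$$K_*=\min\{N^{2/5},\ m^{2/3},\ 1/\eta\}.$$

*(a) The estimator $\widehat\Delta_\eta$ is uniformly efficient over $\mathcal L(K)$ if and only if $K/K_*\to0$. In that case the coverage of the Wald interval tends to $1-\alpha$ uniformly over $\mathcal L(K)$.*

*(b) If $\eta=0$ and $K/K_*\to\infty$, then the infimum of the coverage over $\mathcal L(K)$ tends to zero.*

For fixed $K$ and $\eta=0$, part (a) contains the limit law conjectured in Section 4 of SDL. Part (b) shows that their recommended interval nevertheless has asymptotic confidence level zero over their whole class.

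The next theorem locates the limit of the problem itself.

**Theorem 4.2.** *Let $m\le n$, $m\to\infty$ and $K\ge 1$. An estimator that is uniformly efficient over $\mathcal L(K)$ exists if and only if $K/m\to0$. The estimator may depend on $K$. The condition remains necessary for estimators that know $g$.*

The estimator in Theorem 4.2 is a rank estimator in the spirit of van Eeden (1970). A version that does not depend on $K$ covers all $K\le m/\log m$.

*Proof outline:* Let $a$ and $b$ be the means of the errors in the two samples. Near the threshold, and when $K\eta\to0$, we show that

$$\widehat\Delta_\eta-\Delta\approx\text{efficient term}+\frac{(a-b)B}{I}+\frac{Q(a)-Q(b)}{I},$$

where

$$B=\int s_\lambda(g'-g_\lambda'),\qquad Q(t)=\int s\,\{g(\cdot+t)-g-tg'\}.\tag{4.1}$$

The term $B$ is the gap between the true slope of the estimating function and the slope $\hat I$ used in the Newton step. The term $Q$ is the curvature that a single step ignores. Relative to $\tau$, these two errors are at most of orders $K^{5/4}N^{-1/2}$ and $K^{3/4}m^{-1/2}$, and family (3.1) attains both. Family (3.2) gives the barrier $1/\eta$ and the lower bound in Theorem 4.2.

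*Comparison with the one sample case:* For symmetric log-concave errors, Compton and Valiant (2025) attain the oracle rate up to logarithms, and Wang and Gao (2026) attain it up to constants. Our question concerns the exact constant. Gupta, Lee and Price (2023) obtain a sharp constant for symmetric errors in terms of the information of a smoothed density. Lewis et al. (2025) study minimax estimation of log-concave scores. To our knowledge, none of these works gives a necessary and sufficient condition for uniform efficiency.

## 5. Discussion

SDL found in simulations that less truncation is better. Theorem 4.1 agrees with this, since $\eta=0$ maximizes $K_*$. The two remaining barriers come from the bandwidth and from taking a single step from the sample means. The first is binding when $m\ge N^{3/5}$, and the second when $m\le N^{3/5}$.

Theorem 4.1 concerns SDL's particular choices. We do not know whether another estimator based on the log-concave MLE reaches the full range $K=o(m)$ without tuning.

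# Appendix

## A. Proof architecture

By equivariance we take $\mu=\Delta=0$ and $\mathrm{Var}(g)=1$. We argue along an arbitrary sequence $g=g_{m,n}\in\mathcal L(K)$, which gives uniformity. Let $\mathbb P_1,\mathbb P_2$ be the empirical measures of the two samples, with means $a,b$. Put

$$T=\widehat\Delta_\eta/\tau,\qquad \zeta=(\mathbb P_1s-\mathbb P_2s)/(I\tau),\qquad \omega=K^{5/4}N^{-1/2}+K^{3/4}m^{-1/2}.$$

Note that $I\tau\asymp\sqrt{I/m}$. Lemma E.1 gives $1\le I\le4\sqrt K$.

Appendices B and C assume

$$K\le\min\{N^{2/5},m^{2/3}\}\log m,\qquad K\eta\le1.\tag{A.1}$$

In particular $|a|+|b|=o_p(K^{-1/2})$. Let $L=N^{0.22}$, and let $S$ be $\hat s$ clipped to $[-2L,2L]$.

**Proposition 1.** *Under (A.1) the following hold.*

*(a) $H(f,g_\lambda)\le H(\hat g,g)=\widetilde O_p(N^{-2/5})$.*

*(b) $\lambda^2=O_p(N^{-1/2})$, and $\lambda\ge N^{-0.44}$ whp. If $g$ is constant and bounded away from zero on a fixed interval, then also $\lambda^{-2}=O_p(N^{1/2})$.*

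*(c) Whp, $\hat s=S$ at every residual except possibly the smallest and the largest, where $|\hat s|\le CN^{0.44}$.*

*(d) $\|S-s_\lambda\|_\lambda=\widetilde O_p(N^{-1/20})$ and $\hat I=\int_As_\lambda^2g_\lambda+\widetilde O_p(\sqrt I\,N^{-1/20})$.*

Let $B_A$ and $Q_A$ be the integrals (4.1) restricted to $A$.

**Theorem A.1.** *Under (A.1), $\hat I=P(s^21_A)+o_p(I)$ and*

$$\begin{aligned}\hat I\,\widehat\Delta_\eta={}&(\mathbb P_1-P)(s1_{A+a})-(\mathbb P_2-P)(s1_{A+b})\\&+(a-b)B_A+Q_A(a)-Q_A(b)+o_p(\sqrt{I/m}).\end{aligned}\tag{A.2}$$

*Here $B_A=O_p(KIN^{-1/2})$ and $|Q_A(a)|+|Q_A(b)|=O_p(\sqrt KI/m)$. If moreover $K\eta\to0$, then $\hat I/I\to_p1$ and*

$$T=\zeta+U+o_p(1+\omega),\qquad U=\frac{(a-b)B+Q(a)-Q(b)}{I\tau}=O_p(\omega).\tag{A.3}$$

Appendices B and C prove these two statements, and Appendix D deduces the main theorems. Auxiliary lemmas and cited facts are in Appendices E and F.

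## B. Proof of Proposition 1

Let $\mathbb F$ and $\hat G$ denote the distribution functions, and also the laws, of the residuals and of $\hat g$. Let $t_0<\dots<t_\ell$ be the knots of $\log\hat g$, including the two extreme residuals.

By Fact 2, $D(t)=\int_{-\infty}^t(\mathbb F-\hat G)$ is nonnegative and vanishes at the knots and outside $[t_0,t_\ell]$. Hence $\mathbb F(t_j-)\le\hat G(t_j)\le\mathbb F(t_j)$. Integrating by parts twice gives, for $w\in C^2$,

$$\lambda^2=2\int D+\frac{\sum_iR_i^2}{N(N-1)},\qquad|(\mathbb F-\hat G)w|=\Bigl|\int w''D\Bigr|\le\|w''\|_\infty\lambda^2 .\tag{B.1}$$

### Step 1: the Hellinger rate

Let $\hat f_1,\hat f_2$ be the log-concave MLEs of the two error samples. The definition of $\hat g$ and Lemma E.2(a) give

$$\sum_{i\le N}\log\frac{\hat g(R_i)}{g(Z_i)}\ge\sum_{i\le N}\{\psi(R_i)-\psi(Z_i)\}\ge-O_p(I).$$

The terms with $i\le m$ on the left sum to at most $m\mathbb P_1\log(\hat f_1/g)$, which is $O_p(m^{1/5})$ by Fact 3. Applying Fact 3 to the second sample as well, we obtain

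$$n\mathbb P_2\log\{\hat f_2/\hat g(\cdot-b)\}\le O_p(N^{1/5}+I)=\widetilde O_p(N^{1/5}).$$

By Fact 2, both $\hat g(\cdot-b)$ and $g$ are within Hellinger distance $\widetilde O_p(N^{-2/5})$ of $\hat f_2$. Also $H^2(g,g(\cdot-b))\le Ib^2/8$. Since convolution contracts $H$, part (a) follows.

### Step 2: the bandwidth

*Upper bound.* SDL state $\lambda=O_p(N^{-1/4})$ for fixed $g$, but the argument in their Appendix B bounds $\lambda^2$ by that order. We use instead an inequality of Marshall type; compare Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018). We claim that

$$\int D\le C\mathcal E,\qquad\text{where }\ \mathcal E=\sup_x(1+|x|)^4|\mathbb F(x)-G(x)|.\tag{B.2}$$

Fix $J=[t_{j-1},t_j]$. Let $r$ be the monic quadratic orthogonal to affine functions in $L_2(g1_J)$. Its two roots lie in $J$.

On $J$ the ratio $\hat g/g$ is log-convex, hence convex. Subtract from it the chord through its values at the two roots. The difference has the sign of $r$, so $\int_Jr\hat g\ge0=\int_Jrg$. Therefore

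$$2\int_JD=-\int_Jr'(\mathbb F-\hat G)\le-\int_Jr'(\mathbb F-G)-\bigl[r(G-\hat G)\bigr]_{t_{j-1}}^{t_j}.$$

Let $\mu_J,\sigma_J^2,\gamma_J$ be the mean, variance and skewness of $g$ conditioned on $J$. Then

$$r(x)=(x-\mu_J)^2-\gamma_J\sigma_J(x-\mu_J)-\sigma_J^2,$$

and $|\gamma_J|\le C$ by Fact 1.

For $0\le u<v$, monotonicity of the hazard rate shows that $Z-u$ given $Z\in[u,v]$ is stochastically smaller than $Z$ given $Z\ge0$. The analogous statement holds on the negative axis. It follows that $\mu_J^2+\sigma_J^2\le C(1+|x|)^2$ for every $x\in J$. Thus, on $J$,

$$|r'(x)|\le C(1+|x|),\qquad |r(x)|\le C\min\{|J|,1+|x|\}^2 .$$

At a knot $t$ we have $|G-\hat G|(t)\le\mathcal E(1+|t|)^{-4}$. At an endpoint $t$ of $J$,

$$\min\{|J|,1+|t|\}^2(1+|t|)^{-4}\le8\int_J(1+|x|)^{-3}dx.$$

So $\int_JD\le C\mathcal E\int_J(1+|x|)^{-3}dx$, and summing over $J$ proves (B.2).

By Facts 1 and 4(b), the first sample contributes $(m/N)O_p(m^{-1/2}+|a|)$ to $\mathcal E$, and the second contributes $O_p(n^{-1/2}+|b|)$. Hence $\lambda^2=O_p(N^{-1/2})$.

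*General lower bound.* Let $\beta(x)=\{x(1-x)\}_+^3$ and $h=N^{-0.24}$. Place $\asymp1/h$ disjoint translates $\beta_j$ of $\beta(\cdot/h)$ in $[-1/9,1/9]$, where $c\le g\le1$. Let $w=\sum_j\pm\beta_j$, with the signs of $(\mathbb P_2-P)\beta_j$.

Each $(\mathbb P_2-P)\beta_j$ has variance $\asymp h/n$ and fourth moment $O(h^2/n^2)$. So $(\mathbb P_2-P)w$ has mean at least $c(nh)^{-1/2}\ge cN^{-0.38}$. Its variance is $O(1/n)$ by the Efron–Stein inequality.

The function $w$ is independent of the first sample. Hoeffding's inequality on a grid of shifts in $[-1,1]$ of mesh $N^{-2}$ gives

$$\mathbb P_1w(\cdot+b-a)=Pw+O_p\bigl(\sqrt{\log N/m}\bigr).$$

By Step 1, $\hat Gw(\cdot+b)=Pw+\widetilde O_p(N^{-2/5})$. Hence $(\mathbb F-\hat G)w(\cdot+b)\ge cN^{-0.38}$ whp. Now (B.1) gives $\lambda^2\ge cN^{-0.86}$ whp.

*Lower bound with a flat part.* Fix $k$. In the interior of the flat interval, place $3k$ disjoint translates $\beta_1,\dots,\beta_{3k}$ of one rescaled copy of $\beta$, from left to right. Since $\beta$ and $\hat g$ are log-concave, the sequence $\hat G\beta_j$ is unimodal.

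For small $t$ we have $P\beta_j'(\cdot-t)=0$, and $\sup_t|(\mathbb P_1-P)\beta_j'(\cdot-t)|=O_p(m^{-1/2})$. So $\mathbb P_1\beta_j(\cdot-a)=\mathbb P_1\beta_j+O_p(1/m)$, and similarly for the second sample.

The $P\beta_j$ are all equal. Along subsequences, the differences of the variables $\sqrt N\,\mathbb F\beta_j$ therefore converge jointly to the differences of i.i.d. nondegenerate normal variables. With limiting probability at least $1-\epsilon_k$, where $\epsilon_k\to0$ as $k\to\infty$, some $j\le k$ satisfies

$$\mathbb F\beta_{3j-1}\le\min\{\mathbb F\beta_{3j-2},\mathbb F\beta_{3j}\}-c_kN^{-1/2}.$$

A unimodal sequence has no such dip. On this event $|(\mathbb F-\hat G)\beta_i|\ge c_kN^{-1/2}/2$ for some $i$, so (B.1) gives $\lambda^2\ge c_k'N^{-1/2}$. This proves (b).

### Step 3: the extreme residuals

Put $L_0=\sqrt K\log N$ and $\delta=L^{-1}\log^2N$. Then $L_0\delta\to0$.

If $s(x)\le L_0$, integrating (E.1) over $[x-1/L_0,x]$ gives $G(x)\ge g(x)/(5L_0)$. If $s(x)>L_0$, then $g(x)\le\{IP(s>L_0)\}^{1/2}\le N^{-2}$ by Lemma E.1(i). Thus

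$$g\le5L_0(G+N^{-2}).\tag{B.3}$$

We first show that the two smallest residuals are more than $\delta$ apart whp.

Within one sample, $G(Z_{(1)})\ge N^{-2}$ whp. By (B.3), a gap of at most $\delta$ would force $G(Z_{(1)})/G(Z_{(2)})\ge1-o(1)$. This has vanishing probability because the ratio is uniform on $(0,1)$.

Across samples, a gap of at most $\delta$ would put the minimum of the second sample within $\delta+|b|$ of a point determined by the first sample. Here $|b|\le\delta$ whp. That minimum has density $ng(1-G)^{n-1}\le10L_0$, so this probability also vanishes.

Next suppose that the slope of $\log\hat g$ on $[t_0,t_1]$ exceeds $L$. Put $k=N\mathbb F(t_1)$. Since $\hat G\le\hat g/L$ on this interval and $D(t_1)=0$,

$$\sum_{R_i\le t_1}(t_1-R_i)=N\int_{t_0}^{t_1}\hat G\le k/L .$$

So at least $k/2$ residuals lie in $[t_1-2/L,t_1]$. By (B.3), $G(x)-G(x-2/L)\le o(1)\{G(x)+N^{-2}\}$ uniformly in $x$. Fact 4(a), applied to each sample, then bounds this count by $o(1)k+C\log N$.

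It follows that $k\le C\log N$ and $t_1-t_0\le k/L<\delta$, contradicting the gap. The right end is symmetric. Hence $\log\hat g$ is $L$-Lipschitz on $[t_0,t_\ell]$ whp.

The inequality $D(t_0+1/L)\ge0$ now gives $\hat g(t_0)\le CL/N$, and likewise $\hat g(t_\ell)\le CL/N$. Differentiating $f=\hat g*\varphi_\lambda$ gives

$$|\hat s|f\le Lf+\chi,\qquad \chi=\sum_{t\in\{t_0,t_\ell\}}\hat g(t)\varphi_\lambda(\cdot-t).\tag{B.4}$$

Whp $L\lambda\le N^{-0.02}$. For $x\in[t_0,t_\ell]$ and $t\in\{t_0,t_\ell\}$, we then have $f(x)\ge c\hat g(x)\ge c\hat g(t)e^{-L|x-t|}$. Therefore

$$|\hat s(x)|\le L+C\lambda^{-1}\sum_{t\in\{t_0,t_\ell\}}e^{-(x-t)^2/(4\lambda^2)}.$$

This is at most $CN^{0.44}$ on $[t_0,t_\ell]$, and at most $2L$ at distance $\delta$ or more from both ends. Part (c) follows.

### Step 4: the score and the information

Let $v=\log(f/g_\lambda)$ and $\bar v=\min\{|v|,1\}$, so that $\|\bar v\|_\lambda\le CH(f,g_\lambda)$. Take $h=N^{-0.35}$. Bounding the derivatives of the concave functions $\log f$ and $\log g_\lambda$ by difference quotients gives

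$$|\hat s-s_\lambda|(x)\le s_\lambda(x-h)-s_\lambda(x+h)+h^{-1}\sum_{j=-1}^1|v(x+jh)|.$$

Clip both scores on the left to $[-2L,2L]$. The left side is then at most $4L\le1/h$, so $|v|$ can be replaced by $\bar v$. By Lemma E.1(i), clipping changes $s_\lambda$ by less than any power of $N$ in $\|\cdot\|_\lambda$. Lemma E.1(ii) and (iii), applied to $g_\lambda$, yield

$$\|S-s_\lambda\|_\lambda^2\le CKIh^2+h^{-2}\widetilde O_p(N^{-4/5})=\widetilde O_p(N^{-1/10}).$$

Where $|\hat s|>2L$, (B.4) gives $|\hat s|f\le2\chi$. Also $-\lambda^{-2}\le\hat s'\le0$. Hence, whp,

$$\int_{|\hat s|>2L}\hat s^2f\le2\int|\hat s|\chi\le2\sum_{t\in\{t_0,t_\ell\}}\hat g(t)\{|\hat s(t)|+\lambda^{-1}\}\le CN^{-0.34}.$$

Finally, the norms of $S1_A$ in $L_2(f)$ and $L_2(g_\lambda)$ differ by at most $CLH(f,g_\lambda)=\widetilde O_p(N^{-0.18})$. Since $\|s_\lambda\|_\lambda^2\le I$, part (d) follows. ∎

## C. Proof of Theorem A.1

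Proposition 1(b) gives $K\lambda^2=\widetilde O_p(N^{-1/10})$. By Proposition 1(d) and Lemma E.1(iii) and (v), uniformly in $|t|\le K^{-1/2}$,

$$\|(S-s_\lambda)(\cdot-t)\|^2=\widetilde O_p(N^{-1/10}),\qquad\|(S-s)(\cdot-t)\|^2=\widetilde O_p(IN^{-1/10}).\tag{C.1}$$

**First step: replacing $\hat s$ by $S$.** By Proposition 1(c), only the two extreme residuals matter. An extreme residual from a sample of size $k\ge N^{0.9}$ changes $\hat I\widehat\Delta_\eta$ by $O(N^{0.44}/k)=o(m^{-1/2})$.

If $m<N^{0.9}$, both extremes come from the second sample whp. To see this, let $M_1,M_2$ be the sample minima. Then $G(M_1)\ge N^{-0.95}$ whp, whereas $G(M_2+K^{-1/2})=\widetilde O_p(1/N)$ by Lemma E.1(iii). So $M_1-a>M_2-b$ whp. The maxima are treated in the same way.

**Second step: the empirical process term.** Let $(k,t,\mathbb P)$ be $(m,a,\mathbb P_1)$ or $(n,b,\mathbb P_2)$. Put $w=S(\cdot-t)$ and $\mathbb G=\sqrt k(\mathbb P-P)$. We claim that

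$$\mathbb G\{(w-s)1_{A+t}\}=o_p(\sqrt I).\tag{C.2}$$

By (C.1) and Lemma E.1(ii), $\|w-s\|^2\le Ik^{-0.09}$ whp. Both $w$ and $s$ are nonincreasing, so each set

$$E_y=(A+t)\cap\bigl(\{w>y\}\,\triangle\,\{s>y\}\bigr)$$

is an interval. The left side of (C.2) is at most $\int|\mathbb G1_{E_y}|\,dy$ in absolute value. Moreover, whp,

$$\int(\sqrt I+|y|)P(E_y)\,dy\le P\{|w-s|(\sqrt I+|w|+|s|)\}\le CIk^{-0.045}.$$

Let $M=k^{0.49}$. Fact 4(a) and the Cauchy–Schwarz inequality bound the contribution of $|y|\le M$ by

$$C\sqrt I\,k^{-0.02}\log k+CMk^{-1/2}\log k=o(\sqrt I).$$

For $|y|>M$, use the inequality

$$S^21_{\{|S|>M\}}\le4(S-s_\lambda)^2+4s_\lambda^21_{\{|s_\lambda|>M/2\}}.$$

Since $M^2/K\ge k^{0.3}$ eventually, (C.1) and Lemma E.1(i), (iii) and (v) give, whp,

$$P(w^21_{\{|w|>M\}})+P(s^21_{\{|s|>M\}})\le k^{-0.09}.$$

So all $E_y$ with $|y|>M$ lie in two half-lines of total probability at most $k^{-1.07}$. Whp no half-line of such small probability contains an observation. The contribution of $|y|>M$ is then $\sqrt k\int_{|y|>M}P(E_y)\,dy\le k^{-0.08}$. This proves (C.2).

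**Third step: the drift.** We have $P\{(S1_A)(\cdot-t)\}=\int_ASg(\cdot+t)$. Apply Lemma E.1(iv) to $(S-s)1_A$, and use (C.1) and $KI\le Cm\log^2m$. For $t\in\{a,b\}$ this gives

$$\int_ASg(\cdot+t)=\int_ASg+t\int_ASg'+Q_A(t)+o_p(\sqrt{I/m}).$$

The first term cancels between the two samples. By Proposition 1(d) and the Cauchy–Schwarz inequality,

$$\int_ASg'-\hat I=B_A+\widetilde O_p(\sqrt I\,N^{-1/20}).\tag{C.3}$$

Since $\bar Y-\bar X=b-a$, the three steps give (A.2). The bound on $Q_A$ is Lemma E.1(iv).

**Fourth step: the truncation.** Integration by parts and Lemma E.1(v) give

$$B=\int s_\lambda'(g_\lambda-g),\qquad|B|\le KI\lambda^2 .\tag{C.4}$$

Put $p=4\eta+4H^2(f,g_\lambda)$. Then $Kp=O_p(1)$, and $Kp=o_p(1)$ if $K\eta\to0$. By Lemma E.1(ii) and (v),

$$P_\lambda(A^c)\le p,\qquad P(A^c+t)\le4p+It^2/2.\tag{C.5}$$

Integrate $B-B_A$ by parts on $A^c$ and use the pointwise bound in Lemma E.1(v). To handle the boundary terms, note that for $j=1,3$ the value of $|s_\lambda^jg_\lambda|$ at an end of $A$ is at most

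$$\int_{A^c}|(s_\lambda^jg_\lambda)'|\le\int_{A^c}(s_\lambda^{j+1}+3Ks_\lambda^{j-1})g_\lambda .$$

Together with $P_\lambda s_\lambda^8\le CK^3I$, this yields

$$|B-B_A|\le C\lambda^2\int_{A^c}(K^2+s_\lambda^4)g_\lambda\le CKI\lambda^2\bigl(Kp+\sqrt{Kp}\bigr).$$

Hence $B_A=O_p(KIN^{-1/2})=o_p(I)$. Now (C.1) and (C.3) give $\hat I=P(s^21_A)+o_p(I)$.

Suppose that $K\eta\to0$. Then $B-B_A=o_p(KIN^{-1/2})$. By (C.5), the sets $A^c+t$ with $|t|\le|a|+|b|$ lie whp in a deterministic union $E$ of two half-lines with $P(E)=o(I/K)$. Thus

$$P(s^21_E)\le\{3KI\,P(E)\}^{1/2}=o(I).$$

It follows that $\hat I/I\to_p1$. By Fact 4(b), the indicators in (A.2) can be dropped at a cost of $o_p(\sqrt{I/m})$. By Lemma E.1(ii) and (iv), $Q_A$ can be replaced by $Q$ at a cost of $o_p(\sqrt KI/m)$. Dividing by $I\tau$ and using $I\le4\sqrt K$ gives (A.3). ∎

## D. Proofs of the main theorems

### D.1. Calculations for the two families

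Take $h=C_0K^{-1/2}\to0$. Standardizing rescales each family by a factor with a positive limit, so we calculate in the coordinates of Section 3.2.

For (3.1), write $g(x)=c_h\gamma(x/h)$, where $\gamma(y)=q(y)\exp\{-(hy-1)_+^2/2\}$ and $c_h$ has a positive limit. Then $I\sim c_hh^{-1}\int V'^2q$. With $\nu=\lambda/h$ and $\gamma_\nu=\gamma*\varphi_\nu$, (C.4) becomes

$$B=c_hh^{-1}\int(\log\gamma_\nu)''(\gamma_\nu-\gamma).$$

Let $h,\nu\to0$. The functions $(\log\gamma_\nu)''$ are uniformly bounded and converge pointwise to $V''$. Since $\gamma''\to q''$ in $L_1$, the heat equation gives $(\gamma_\nu-\gamma)/\nu^2\to q''/2$ in $L_1$. Therefore

$$B\sim\tfrac12c_h\lambda^2h^{-3}\int V''q''.$$

The constant is positive:

$$\int V''q''=\int V''^2q-\frac13\int V'^4q\ge\frac1e-\frac13>0 .$$

Here we used $q\ge1/e$ on $[-1,0]$, $\int_{-1}^0V''=-1$, and $\int V'^4q\le\int q'=1$.

Similarly, for $t=o(h)$,

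$$Q(t)=-\int_0^t(t-y)\int s'g'(\cdot+y)\,dy\sim\tfrac12c_ht^2h^{-2}\int|V''|q' ,$$

and the last integral is positive.

Under (A.1), each of $\lambda,a,b$ is $o_p(h)$. So there are constants $c_1,c_2>0$ with

$$U=\sqrt{mn/N}\,(a-b)\bigl\{c_1K^{5/4}\lambda^2+c_2K^{3/4}(a+b)\bigr\}+o_p(\omega).\tag{D.1}$$

By Proposition 1(b), $\sqrt N\lambda^2$ is bounded away from zero and infinity in probability.

For (3.2), $s(x)=-x+h^{-1}V'((x-x_h)/h)$ and $hx_h\to0$. The normalizing constant and the variance tend to one. Substituting $x=x_h+hy$ gives

$$I\to I_\theta:=1+\theta\int V'^2q,\qquad G(x_h+2h)\le C\theta h^2.\tag{D.2}$$

### D.2. Proof of Theorem 4.1

*Sufficiency.* If $K/K_*\to0$, then (A.1) holds eventually, $K\eta\to0$ and $\omega\to0$. Theorem A.1 and Lemma E.2(b) give $T\to_d\mathcal N(0,1)$ and $\hat I/I\to_p1$. This proves both efficiency and coverage.

*Necessity.* Otherwise $K\ge cK_*$ along a subsequence, for some $c\in(0,1]$. The classes are nested, so we may take $K=cK_*\to\infty$. Then (A.1) holds. Along a further subsequence, one of two cases occurs.

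*Case 1: $K\eta$ is bounded away from zero.* Use (3.2), with $\theta$ so small that $G(x_h+2h)\le\eta/10$. Whp,

$$\int_{-\infty}^{x_h+h}f\le2\{G(x_h+2h)+\Phi(-h/\lambda)\}+4H^2(f,g_\lambda)<\eta .$$

So $A$, $A+a$ and $A+b$ lie whp in $[x_h,\infty)$, where $s(x)=-x$. Their complements have vanishing probability by (C.5).

As $I$ is bounded, Theorem A.1 and Fact 4(b) give $\hat I\to_p1$ and $\widehat\Delta_\eta=b-a+o_p(m^{-1/2})$. Hence $T\to_d\mathcal N(0,I_\theta)$, and $I_\theta>1$.

*Case 2: $K\eta\to0$.* Then eventually $K_*=\min\{N^{2/5},m^{2/3}\}$, so $\omega\asymp1$. Use (3.1). The event $\{\sqrt m\,a\ge2,\ \sqrt m\,|b|\le1\}$ has probability bounded away from zero. On it both terms in (D.1) are positive, so $U$ does not tend to zero in probability.

Suppose nevertheless that $T\to_d\mathcal N(0,1)$. We use the usual argument behind the convolution theorem. Let $(T_0,\zeta_0)$ be a subsequential limit of $(T,\zeta)$. By equivariance, $T\to_d\mathcal N(u,1)$ under the alternative with parameter $u$ in Lemma E.2(b). Le Cam's third lemma gives

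$$E\bigl(T_0e^{u\zeta_0-u^2/2}\bigr)=u\quad\text{for all }u.$$

Differentiating at zero gives $ET_0\zeta_0=1$, so $T_0=\zeta_0$. By (A.3) this forces $U\to_p0$, a contradiction.

*Part (b).* It suffices to find a suitable further subsequence of every subsequence. Replace $K$ by $wK_*$, where $w\to\infty$ and $w\le\min\{K/K_*,\log m\}$. Then (A.1) holds and $\omega\to\infty$.

The ratio of the two terms of $\omega$ is $(wK_*m/N)^{1/2}$. If $K_*m/N$ is bounded below along a subsequence, this ratio tends to infinity there. If $K_*m/N\to0$, let $w$ grow so slowly that the ratio tends to zero.

In either case one term in (D.1) dominates, and $\omega/|U|=O_p(1)$ for family (3.1). By (A.3), $|T|\to_p\infty$. Since $\hat I/I\to_p1$, the coverage tends to zero. ∎

### D.3. Proof of Theorem 4.2

*Necessity.* Suppose $K\ge cm$ along a subsequence. Use (3.2) with $h=C_0(cm)^{-1/2}$, and with $\theta$ so large that $I_\theta>2$.

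Shift the two factors of $\sqrt g$ separately. Since $q$ increases from zero to one, $\int|q((x-t)/h)-q(x/h)|\,dx=|t|$. So for $t=O(h)$,

$$\sqrt2\,H(g(\cdot-t),g)\le(1+o(1))\bigl\{|t|/2+(\theta h|t|)^{1/2}\bigr\}.$$

Compare the null with the alternative $u>0$ of Lemma E.2(b). Its shifts $d_1,d_2$ satisfy $md_1^2+nd_2^2=u^2/I$ and $m|d_1|+n|d_2|\le Cu\sqrt m$. The Hellinger affinity of the two joint laws is therefore at least

$$\exp\Bigl\{-\tfrac12\Bigl(\frac{u}{2\sqrt{I_\theta}}+C\sqrt u\Bigr)^2\Bigr\}-o(1),$$

with $C$ independent of $u$.

Given an efficient estimator, consider the test that rejects when $\widehat\Delta>u\tau/2$. Both of its error probabilities tend to $\Phi(-u/2)\le e^{-u^2/8}$. The affinity is then at most $2e^{-u^2/16}+o(1)$. Since $I_\theta>2$, the two bounds conflict for large $u$. Both hypotheses use the same $g$.

*Sufficiency.* Choose an integer $r=o(n)$ and a level $p$ with $rp\to\infty$ and $Kp\to0$. This is possible because $K=o(n)$. When $K\le m/\log m$, the choice $r\sim n/\sqrt{\log n}$ and $p=(\log n)^{3/4}/n$ works without knowing $K$.

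Set aside $r$ of the $Y_j$, and let $\mathbb Q$ be their empirical quantile function. The function $J=g\circ G^{-1}$ is concave and vanishes at $0$ and $1$. It satisfies $J'=s\circ G^{-1}$ and $(G^{-1})'=1/J$.

Write $\bar u=\min\{u,1-u\}$. Let $\vartheta\to0$ so slowly that the distribution-free supremum in Fact 5 is $o_p(\vartheta)$. Define

$$J_0(u)=\frac{2\vartheta\bar u}{\mathbb Q(u+\vartheta\bar u)-\mathbb Q(u-\vartheta\bar u)},\qquad p\le u\le1-p .$$

Concavity gives $J(v)/J(u)=1+O(\vartheta)$ for $|v-u|\le2\vartheta\bar u$. Hence $\epsilon:=\sup_{[p,1-p]}|J_0/J-1|\to_p0$.

Let $\hat J$ and $J_p$ be the least concave majorants on $[0,1]$ of $J_01_{[p,1-p]}$ and $J1_{[p,1-p]}$. Feng et al. (2024) also obtain monotone scores from such majorants. Both functions are Lipschitz and vanish at $0$ and $1$, and $|\hat J-J_p|\le\epsilon J_p$. Integration by parts gives, when $\epsilon<1$,

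$$\int(\hat J'-J_p')^2\le\epsilon\int J_p\,d(-\hat J'-J_p')\le\frac{\epsilon}{1-\epsilon}\int\hat J'^2+\epsilon\int J_p'^2 .$$

The function $J_p'$ is obtained from $J'$ by averaging over each of the two tails. So $\int J_p'^2\le I$ and $\int(J'-J_p')^2\le(6KIp)^{1/2}=o(I)$. We conclude that

$$\int(\hat J'-J')^2=o_p(I).\tag{D.3}$$

From now on $n$ and $N$ count only the remaining observations. This changes $\tau$ by a factor $1+o(1)$. Let $\alpha_k$ be the mean of $\hat J'$ at the $k$th of $N$ uniform order statistics. Rank the $X_i$ and the $Y_j-d$ jointly, and put

$$W(d)=\frac1m\sum_i\alpha_{\operatorname{rank}(X_i)}-\frac1n\sum_j\alpha_{\operatorname{rank}(Y_j-d)}.$$

The function $W$ is nonincreasing. Our estimator is $\widetilde\Delta=\sup\{d:W(d)>0\}$, set to zero if this is infinite.

As in Hájek (1961), condition on the order statistics, and also on the data set aside. Then $W(0)-(\mathbb P_1s-\mathbb P_2s)$ has mean zero and variance at most

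$$\frac N{mn}\cdot\frac1{N-1}\sum_k\{\alpha_k-s(Z_{(k)})\}^2 .$$

By Jensen's inequality and (D.3), $N^{-1}\sum_k\{\alpha_k-Es(Z_{(k)})\}^2=o_p(I)$.

To bound the variances of the $s(Z_{(k)})$, compare with an independent sample and use $(x-y)^2\le4|\int_y^x|t|\,dt|$. The fraction of matched order statistics separated by $t$ is the absolute difference of the two empirical distribution functions of $s$ at $t$. Hence

$$\frac1N\sum_k\mathrm{Var}\,s(Z_{(k)})\le\frac C{\sqrt N}\int_0^\infty t\,P(|s|\ge t)^{1/2}dt\le C\sqrt{KI/N}=o(I).$$

Here we used $P(|s|\ge t)\le\min\{I/t^2,\ CK^2I/t^6\}$.

Thus $W(0)/(I\tau)=\zeta+o_p(1)$. Ranks are invariant under a common shift. So Lemma E.2(b) and Le Cam's third lemma give $W(u\tau)/(I\tau)\to_d\mathcal N(-u,1)$ for each $u$. By monotonicity of $W$, $\Pr(\widetilde\Delta\le u\tau)\to\Phi(u)$. ∎

## E. Auxiliary lemmas

**Lemma E.1.** *Let $g$ be a positive log-concave density with $K$-Lipschitz score. Let $y\in\mathbb R$ and $|t|\le K^{-1/2}$.*

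*(i) $Pe^{ys}\le e^{Ky^2/2}$, $I=-Ps'$ and $Ps^{2j}\le(2j-1)!!\,K^{j-1}I$. If $\mathrm{Var}(g)=1$, then $1\le I\le4\sqrt K$.*

*(ii) $H^2(g(\cdot+y),g)\le Iy^2/8$ and $\|s(\cdot+y)-s\|^2\le2KIy^2(1+Ky^2)$.*

*(iii) For $w\ge0$ and $\epsilon>0$, both $Pw(\cdot-t)\le e\|w\|$ and $Pw(\cdot-t)\le N^\epsilon Pw+C_\epsilon N^{-10}\|w\|$ hold.*

*(iv) $|\int w\{g(\cdot+t)-g-tg'\}|\le2t^2\sqrt{KI}\sup_{|y|\le|t|}\|w(\cdot-y)\|$. In particular $|Q_A(t)|\le C\sqrt KIt^2$ for every interval $A$.*

*(v) If $K\lambda^2\le1$, then $g_\lambda$ is log-concave with $K$-Lipschitz score and information at most $I$. Moreover $g\le2g_\lambda$, and*

$$\|s_\lambda-s\|_\lambda^2\le8KI\lambda^2,\qquad\int|g_\lambda-g|\le I\lambda^2,\qquad|g_\lambda-g|\le C\lambda^2(K+s_\lambda^2)g_\lambda .$$

*Proof.* Since $-K\le s'\le0$,

$$e^{ys(x)-Ky^2/2}\le g(x+y)/g(x)\le e^{ys(x)}.\tag{E.1}$$

(i) Integrating the left inequality against $g$ gives the exponential bound. Integration by parts gives $Ps^{2j}=-(2j-1)P(s^{2j-2}s')$. For unit variance, $I\ge1$ is the Cramér–Rao bound. Also $P|s|=2\max g\le2$, so Hölder's inequality gives $I^3\le(P|s|)^2Ps^4\le12KI$.

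(ii) The first bound follows from $\int\{(\sqrt g)'\}^2=I/4$. It implies

$$\int s'^2g(\cdot-y)\le2Ps'^2+K^2Iy^2/2\le2KI(1+Ky^2).$$

The Cauchy–Schwarz inequality then gives the second bound.

(iii) By (E.1), $Pw(\cdot-t)\le P(we^{ts})$. Every moment of $e^{ts}$ is bounded by (i). Apply the Cauchy–Schwarz inequality on the whole line for the first bound, and on $\{e^{ts}>N^\epsilon\}$ for the second.

(iv) Use Taylor's formula, the Cauchy–Schwarz inequality and $\int g''^2/g=P(s'+s^2)^2\le8KI$. For $Q_A$, note that $\|s(\cdot-y)\|\le3\sqrt I$ when $|y|\le|t|$.

(v) Let $\xi$ be standard normal, and condition on $Z+\lambda\xi=x$. Then

$$s_\lambda(x)=E\{s(Z)\mid x\},\qquad s_\lambda'(x)=E\{s'(Z)\mid x\}+\mathrm{Var}\{s(Z)\mid x\}\ge-K.$$

Jensen's inequality and (ii) bound the information and $\|s_\lambda-s\|_\lambda$. The $L_1$ bound follows from the heat equation and $\int|g''|\le2I$.

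Averaging (E.1) over $y=\lambda\xi$ gives $e^{-K\lambda^2/2}\le g_\lambda/g\le e^{\lambda^2s^2/2}$. So $g\le2g_\lambda$ and $|g_\lambda-g|\le\lambda^2(K+s^2)g_\lambda$.

The conditional law of $Z$ has mean $x+\lambda^2s_\lambda(x)$ and variance $\lambda^2\{1+\lambda^2s_\lambda'(x)\}\le\lambda^2$. Hence $|s-s_\lambda|\le K(\lambda^2|s_\lambda|+\lambda)\le|s_\lambda|+\sqrt K$, which gives the pointwise bound. ∎

**Lemma E.2.** *Suppose that $g\in\mathcal L(K)$ has unit variance and $K/\min\{m,n\}\to0$.*

*(a) $\sum_i\{\psi(R_i)-\psi(Z_i)\}\ge-O_p(I)$.*

*(b) $\zeta\to_d\mathcal N(0,1)$. Fix $u$, and shift the two samples by $d_1=-u\tau n/N$ and $d_2=u\tau m/N$, so that $\Delta=u\tau$. The log likelihood ratio of this alternative is $u\zeta-u^2/2+o_p(1)$.*

*Proof.* Put

$$\rho_t=\psi(\cdot-t)-\psi+ts=-\int_0^t\{s(\cdot-y)-s\}\,dy\le0.$$

We have $Ps(\cdot-y)=yI+Q(y)$. For $t=o(K^{-1/2})$, Lemma E.1 therefore gives

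$$P\rho_t=-\tfrac12It^2(1+o(1)),\qquad P\rho_t^2\le CKIt^4.$$

For (a), the function $t\mapsto\sum_{i\le m}\{\psi(Z_i-t)-\psi(Z_i)\}$ is concave. For fixed $M$, its minimum over $|t|\le M/\sqrt m$ is attained at an endpoint, where it is $O_p(I)$. Since $a=O_p(m^{-1/2})$, this handles the first sample. The second is treated in the same way.

For (b), Lyapunov's condition holds because $Ps^4/I^2\le3K$. The linear terms of the log likelihood ratio sum to $u\zeta$. The remainders have total mean $-u^2/2+o(1)$ and total variance $o(1)$. ∎

## F. Technical facts

**Fact 1** (Lovász and Vempala, 2007, Section 5; Bagnoli and Bergstrom, 2005). A log-concave density with mean zero and variance one satisfies $g\le1$ and $g(x)\le Ce^{-c|x|}$. It also satisfies $g\ge c$ on $[-1/9,1/9]$. The constants are universal. The ratio $g/(1-G)$ is nondecreasing and $g/G$ is nonincreasing. Convolution preserves log-concavity.

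**Fact 2** (Dümbgen and Rufibach, 2009, Theorems 2.1 and 2.4; Dümbgen, Samworth and Schuhmacher, 2011, Remark 2.3). Let $\hat f$ be the log-concave MLE of a data set with empirical measure $\mathbb P$. It is supported on the range of the data, and $\log\hat f$ is piecewise affine with knots at data points. The integrated distribution function of $\hat f$ is at most that of $\mathbb P$, with equality at the knots and at the two extreme points. For every log-concave density $f_0$, we have $2H^2(\hat f,f_0)\le\mathbb P\log(\hat f/f_0)$.

**Fact 3** (Kim and Samworth, 2016, Theorem 5; for this form see Kim, Guntuboyina and Samworth, 2018, and Feng et al., 2021, Section 1). For $k$ independent observations from a log-concave density $g$, the MLE satisfies $\mathbb P\log(\hat f/g)=O_p(k^{-4/5})$, uniformly in $g$.

**Fact 4.** Let $\mathbb G=\sqrt k(\mathbb P-P)$ for $k$ independent observations from a continuous law $P$.

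(a) Whp, $|\mathbb G1_E|\le C\{\sqrt{P(E)\log k}+k^{-1/2}\log k\}$ for all intervals $E$. This follows from Bernstein's inequality on a grid of quantiles.

(b) A VC-subgraph class with envelope $F$ satisfies $E\sup_w|\mathbb Gw|\le C\|F\|$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). We use this for multiples of indicators of half-lines, and for a fixed function times such indicators.

**Fact 5** (Wellner, 1978). Let $\mathbb U$ be the empirical quantile function of $r$ independent uniform variables. If $rp\to\infty$, then

$$\sup_{p/2\le u\le1-p/2}\frac{|\mathbb U(u)-u|}{\min\{u,1-u\}}\to_p0 .$$
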